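# Lifting is asymptotically exact for linear sampled-data loops with two incommensurate periodic clocks

Claude

*Autonomous unpublished manuscript*

**Abstract—** A feedback loop whose sampler and hold follow two periodic clocks has no period when the clock ratio is irrational, so lifting does not apply. It is shown that rounding the ratio and then lifting gives the correct growth rate in the limit. For finite-dimensional linear time-invariant dynamics with one linear jump map per clock, the exponential growth rate is jointly continuous in the matrices and the periods at every irrational ratio. No further arithmetic condition is needed, and neither invertibility nor stability is assumed. Consequently, such a loop is exponentially stable if and only if all multirate systems with nearby matrices and periods are. Its growth factor is also computable to any accuracy, which decides stability unless the growth rate is zero. Examples show that continuity can fail at a rational ratio, and also when a third event sequence is present.

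**Index Terms—** Asynchronous sampling, lifting, Lyapunov exponents, multirate systems, sampled-data systems

## I. Introduction

When a sensor and an actuator are attached to different processors, each usually keeps time with its own oscillator. Samples are then written to a buffer at one rate and read at another. The age of the data applied to the plant drifts, and this drift affects stability.

Cantoni, Kao and Fabbro [1] model such a link as the composition of two sample-and-hold operators. From four bounds on the timing they derive integral quadratic constraints, and hence sufficient conditions for stability. This extends the input-delay analysis of synchronous links in [2], [3]. A certificate of that kind must cover every schedule within the bounds, including one that stays at the worst relative phase forever. Free-running clocks need not stay there. Section V gives a stable integrator loop that no test based on the four bounds can certify. The question considered here is how the stability of a loop with two periodic clocks can be determined exactly.

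If the clock ratio is rational, the loop is a periodic multirate system, and lifting reduces stability at each phase to an eigenvalue calculation [4]. For irrational ratios, sufficient conditions go back to Ritchey and Franklin [5]; see also [6], and [7], [8] for controller design. The obvious procedure is to round the ratio and lift. Stability of the true loop passes to close approximations, because it is witnessed on a finite horizon. To trust the calculation, however, one needs instability to pass to the approximations too. This is harder, since the two schedules agree only for a finite time, and growth over a finite time may be cancelled afterwards.

The main contribution is a proof of this missing direction, which appears to be new. For finite-dimensional linear systems with two periodic event sequences, the growth rate is continuous in all the data at every irrational ratio (Theorem 1). This gives a necessary and sufficient stability condition in terms of nearby multirate systems. It also gives finite instability certificates, and an algorithm that decides stability whenever the ratio is irrational and the growth rate is non-zero (Theorem 2). With a third event sequence, the rounding procedure can declare an exponentially unstable system stable, however fine the rounding (Theorem 3).

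The growth rate is the Lyapunov exponent of a matrix product over a circle rotation. For matrices that are analytic on the whole circle, continuity at irrational frequencies is due to Bourgain and Jitomirskaya [9] and, in general dimension, to Avila, Jitomirskaya and Sadel [10]. It can fail for infinitely differentiable matrices [11]. The matrices here are not even continuous, because they jump when two events change order. Results that allow jumps include [12], on uniform convergence for locally constant $SL(2,\mathbb R)$ products, and [13], on Schrödinger operators with monotone potentials. Neither covers sampled-data loops.

The proof borrows complex phase shifts from [10], the avalanche principle from [14], and a recurrence argument related to [12]. In [10], the exponent is a convex function of the imaginary part of the shift alone, and this permits the return to zero shift. The jump removes that property. It is replaced here by an induction over continued-fraction scales. The central step uses a scalar difference equation in the position at which one clock overtakes the other.

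Section II collects analytic tools, and Section III sets out the model. The main results are proved in Section IV. The examples are in Section V, and Section VI concludes.

## II. Preliminaries

The spectral norm and spectral radius are denoted by $\|\cdot\|$ and $\operatorname{spr}$, and $\mathbb D_\rho=\{z\in\mathbb C:|z|\le\rho\}$. The letter $C$ denotes positive absolute constants that may change from line to line.

For a $d\times d$ matrix $X$, the $k$th exterior power is $\wedge^kX$, with $\wedge^0X=1$ and $\wedge^kX=0$ for $k>d$. Its norm is the product of the $k$ largest singular values of $X$. Hence
$$
\|\wedge^kX\|\le\|X\|^k,\qquad \|\wedge^2(\wedge^kX)\|=\|\wedge^{k-1}X\|\,\|\wedge^{k+1}X\|. \tag{1}
$$

Let $p/q$ and $p'/q'$, with $q<q'$, be consecutive continued-fraction convergents of an irrational $\alpha$. The integers $q$ are called the *denominators* of $\alpha$. With $\beta=q\alpha-p$, it is standard [15] that
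$$
\frac1{2q'}<|\beta|<\frac1{q'},\qquad \operatorname{dist}(k\alpha,\mathbb Z)\ge|\beta|\quad\text{for }0<|k|<q'. \tag{2}
$$
The reciprocals of the denominators from $q$ onwards sum to at most $4/q$.

Further, the points $x+k\alpha$, $0\le k<q+q'$, meet every half-open interval of length $|\beta|$ modulo one. Indeed, one of the indices $k+q$ and $k-q'$ stays in range, and either change moves the point in the same direction by at most $|\beta|$.

**Proposition 1 (Cartan).** *Let $f$ be a matrix function, holomorphic near $\mathbb D_R$, with $\log\|f\|\le b$ on $\mathbb D_R$. Suppose $0<\rho\le R/16$ and $\max_{\mathbb D_\rho}\log\|f\|\ge a$. For $0<\eta\le1$,*
$$
\log\|f(z)\|\ge a-C(b-a)\frac{\log(2/\eta)}{\log(R/\rho)}
$$
*for all $z\in\mathbb D_\rho$ outside discs of total diameter at most $\eta\rho$.*

*Proof.* It may be assumed that the maximum equals $a$, attained at $z_0$. Composition with a norming functional for $f(z_0)$ reduces the claim to scalar $f$. By the three-circles theorem, $\log|f|\le a+(b-a)\log16/\log(R/\rho)$ on $\mathbb D_{16\rho}$.

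Cartan's estimate [16, Ch. I, Thm. 11] states the following for $0<\varepsilon<1$. If $g$ is holomorphic on $\mathbb D_{2er}$ and $g(0)=1$, then
$$
\log|g|\ge-\Big(2+\log\frac{3e}{2\varepsilon}\Big)\max_{\mathbb D_{2er}}\log|g|
$$
on $\mathbb D_r$, outside discs whose radii sum to at most $4\varepsilon r$. Apply it to $g=f(z_0+\cdot)/f(z_0)$ with $r=2\rho$ and $\varepsilon=\eta/16$. ∎

**Proposition 2 (Riesz).** *Let $u$ be subharmonic near $\mathbb D_R$, where $R\le1$, with $u\le b$ on $\mathbb D_R$. If $z,z'\in\mathbb D_\rho$, $\rho\le R/8$ and $u(z)\ge a$, then*
$$
\int_0^{R/8}|u(t+z)-u(t+z')|\,dt\le C(b-a)\sqrt\rho .
$$

*Proof.* By the Poisson–Jensen formula and Harnack's inequality, $u$ is the sum of two terms on $\mathbb D_{R/4}$. One is the logarithmic potential of a positive measure of mass at most $C(b-a)$. The other is harmonic, with gradient at most $C(b-a)/R$. The harmonic term contributes at most $C(b-a)\rho$. For the potential, integrate
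$$
\big|\log|w|-\log|w'|\big|\le|w-w'|^{1/2}\big(|w|^{-1/2}+|w'|^{-1/2}\big).\qquad∎
$$

The next estimate is of a type due to Tijdeman [17].

**Lemma 1.** *If $\prod_{l=1}^\nu(\frac{d}{dz}-\omega_l)c=0$ and all $|\omega_l|\le\Omega$, then*
$$
\max_{\mathbb D_{17}}|c|\le e^{17(\Omega+1)}(\nu+\Omega)^\nu\max_{\mathbb D_1}|c| .
$$

*Proof.* Put $c^{[k]}=\prod_{l\le k}(\frac d{dz}-\omega_l)c$. Cauchy's estimates give $|c^{[k]}(0)|\le(\nu+\Omega)^\nu\max_{\mathbb D_1}|c|$. Now integrate the system $(c^{[k]})'=\omega_{k+1}c^{[k]}+c^{[k+1]}$, $0\le k<\nu$, along rays. ∎

## III. Two-Clock Systems

A *two-clock system* $\Sigma=(M,J_1,J_2,h_1,h_2)$ consists of three real $d\times d$ matrices and two positive periods. Given phases $\theta=(\theta_1,\theta_2)$, its state obeys
$$
\dot\xi=M\xi\ \text{ between events},\qquad \xi^+=J_i\xi\ \text{ at times in }\theta_i+h_i\mathbb Z,\quad i=1,2. \tag{3}
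$$
Coincident events are executed in a fixed order. Neighbourhoods of $\Sigma$ refer to all five entries, with $d$ fixed.

The loop in [1] has this form when the sample times $T'$ and update times $T^\star$ of the link $\mathscr H_{T^\star}\mathscr S_{T^\star}\mathscr H_{T'}\mathscr S_{T'}$ are equally spaced. Let $(A_p,B_p,C_p,0)$ realize the plant followed by the anti-aliasing filter. Stack its state, the buffer content and the held output. Then
$$
M=\begin{bmatrix}A_p&0&-B_p\\0&0&0\\0&0&0\end{bmatrix},\quad
J_1=\begin{bmatrix}I&0&0\\C_p&0&0\\0&0&I\end{bmatrix},\quad
J_2=\begin{bmatrix}I&0&0\\0&I&0\\0&I&0\end{bmatrix}.
$$
The jump matrices are singular and do not commute. Further channels, and linear digital controllers executed at either event sequence, only enlarge the state.

Let $\Phi_\theta(t)$ be the transition matrix over $(0,t]$. The *growth rate* is
$$
\lambda(\Sigma)=\lim_{t\to\infty}\frac1t\log\sup_\theta\|\Phi_\theta(t)\|\in[-\infty,\infty).
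$$
The system is called *stable* if $\lambda(\Sigma)<0$. This is exponential stability, uniformly in the phases.

The system is called *multirate* if $h_1/h_2$ is rational. It then has a common period $h$, and lifting gives
$$
\lambda(\Sigma,\theta)=\frac1h\log\operatorname{spr}\Phi_\theta(h),\qquad \lambda(\Sigma)=\sup_\theta\lambda(\Sigma,\theta).
$$

By relabelling and rescaling time, assume $h_2=1$ and $h_1=\alpha\le1$. This normalization is continuous near any system with $h_1\ne h_2$. For $x\in\mathbb R$ and $z\in\mathbb C$, define
$$
F_0(w)=J_1e^{M\alpha},\qquad F_1(w)=J_1e^{M(w+\alpha-1)}J_2e^{M(1-w)},
$$
$$
A(x,z)=F_{\lfloor x+\alpha\rfloor-\lfloor x\rfloor}(x-\lfloor x\rfloor+z),\qquad
A_n(x,z)=A(x+(n-1)\alpha,z)\cdots A(x,z),
$$
with $A_0=I$. These matrices are $1$-periodic in $x$ and entire in $z$.

The matrix $A_n(x,0)$ is the transition over $n$ periods of clock 1, from a tick at which clock 2 has phase $x$. Here clock 2 acts first at a coincidence. The other convention gives left limits in $x$ and the same $\lambda(\Sigma)$. The variable $z$ displaces the events of clock 2 without changing the order of events.

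An *$n$-cell* is an interval $[x_1,x_2)$ between consecutive points of $\{-k\alpha:0\le k\le n\}+\mathbb Z$. The integers $\lfloor x+k\alpha\rfloor$, $0\le k\le n$, are constant on each such cell. Therefore
$$
A_n(x,z)=A_n(x',z')\quad\text{if }x,x'\text{ share an }n\text{-cell and }x+z=x'+z'. \tag{4}
$$

Define
$$
L_n(z)=\frac1n\int_0^1\log\|A_n(x,z)\|\,dx,\qquad L(z)=\lim_nL_n(z)=\inf_nL_n(z),
$$
where the last equality holds by subadditivity. Then
$$
L(0)\le\alpha\lambda(\Sigma)=\inf_n\frac1n\log\sup_x\|A_n(x,0)\|. \tag{5}
$$

At any given $(\Sigma,z)$, the matrix $A_n(x,z)$ is continuous in $(\Sigma,z)$ for all but finitely many $x\in[0,1)$. It is also locally uniformly bounded. By Fatou's lemma, each $L_n$ is upper semicontinuous in $(\Sigma,z)$, and hence so is $L$.

For $\alpha=p/q$, monotone convergence along $n=2^jq$ shows that $L(0)/\alpha$ is the mean of $\lambda(\Sigma,\theta)$ over the relative phase $\theta_1-\theta_2$.

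Positive multiples of $\wedge^kA$ also arise from two-clock systems, because $t\mapsto\wedge^ke^{Mt}$ is a matrix exponential. The following lemma is the easy half of the theory; its argument is standard (cf. [18], [10]).

**Lemma 2 (Upper Bounds).** *Let $\alpha$ be irrational and $a>L(0)$. There exist $n_0$, $R\in(0,1]$, $B\ge1$ and a neighbourhood of $\Sigma$ in which*
$$
\sup_{x,\ z\in\mathbb D_R}\|A_{n_0}(x,z)\|<e^{an_0},\qquad \sup_{x,\ z\in\mathbb D_R}\|A_n(x,z)\|\le Be^{an}\quad(n\ge0).
$$
*In particular, $\alpha\lambda(\Sigma)=L(0)$, and $\lambda$ is upper semicontinuous at $\Sigma$.*

*Proof.* Choose $k$ with $L_k(0)<a$. For large $c$, the Riemann integrable function $\varphi=\max\{\log\|A_k(\cdot,0)\|,-c\}$ has mean below $ka$. Its averages along the rotation by $k\alpha$ converge uniformly to this mean. Thus $\sup_x\|A_{n_0}(x,0)\|<e^{an_0}$ for some multiple $n_0$ of $k$.

The points $-l\alpha$, $0\le l\le n_0$, are distinct modulo one. Under a small perturbation, the $n_0$-cells therefore move continuously and keep their event orders. The strict inequality persists for nearby systems and small $z$. Submultiplicativity gives the bound for all $n$. ∎

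**Remark 1.** The same argument shows that a stable system with irrational ratio tolerates some jitter in both event sequences. Over $n_0$ steps, at most one pair of events is nearly coincident, and its two orders belong to adjacent cells. The transition matrix therefore stays close to some $A_{n_0}(x,0)$.

## IV. Exactness of Multirate Approximation (Main Results)

### A. A lower bound from one finite product

Throughout this subsection, $\alpha$ is irrational and $\|M\|\le\mu$. It is also assumed that, for some $B\ge1$, $R\in(0,1]$ and $\gamma>0$,
$$
\|A_n(x,z)\|\le B,\qquad\|\wedge^2A_n(x,z)\|\le Be^{-\gamma n}\qquad(n\ge0,\ x\in\mathbb R,\ z\in\mathbb D_R). \tag{6}
$$
The general case is reduced to this one in Section IV-B. By (6), a factor of a product cannot be much smaller than the product:
$$
\|A_n(x+k\alpha,z)\|\ge B^{-2}\|A_N(x,z)\|\qquad(0\le k\le N-n,\ z\in\mathbb D_R). \tag{7}
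$$

Below, $\kappa>0$. The word *large* refers to a threshold that depends only on $d,\mu,B,R,\gamma$, and on $\kappa$ and $K$ where they occur. No threshold depends on $\alpha$.

A scale $n$ is called *$\kappa$-good* if
$$
\max_{\zeta\in\mathbb D_{1/n}}\|A_{2n}(x,\zeta)\|\ge e^{-\kappa n}\quad\text{for every }x.
$$
A point $z\in\mathbb D_R$ is called *$(n,\kappa)$-regular* if $\|A_{2n}(x,z)\|\ge e^{-\kappa n}$ for every $x$. In the second notion, one shift serves all phases.

**Lemma 3 (From One Phase to All).** *Let $q$ be a large denominator. If $\|A_{3q}(x_0,z)\|\ge e^{-3\kappa q}$ for some $x_0$ and some $z\in\mathbb D_{1/q}$, then $n=\lfloor q/3\rfloor$ is $10\kappa$-good.*

*Proof.* Let $q_-$ be the preceding denominator and $\beta_-$ the corresponding error in (2). Fix $x$. Since $2n<q$, its $2n$-cell contains a half-open interval of length $|\beta_-|<1/q$ that contains $x$. Modulo one, this interval contains some $x_0+k\alpha$ with $0\le k<q_-+q$. By (4) and (7), there is $\zeta\in\mathbb D_{2/q}$ with
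$$
\|A_{2n}(x,\zeta)\|=\|A_{2n}(x_0+k\alpha,z)\|\ge B^{-2}e^{-3\kappa q}\ge e^{-10\kappa n}.\qquad∎
$$

**Lemma 4 (Choice of Shift).** *Let $K\ge1$. If $n$ is large and $\kappa$-good, then $\mathbb D_{n^{-K}}$ contains an $(n,CK\kappa)$-regular point.*

*Proof.* Cut $[0,1)$ into at most $3n$ half-open intervals of length at most $1/n$, each within a $2n$-cell. For each left endpoint $x$, apply Proposition 1 to $A_{2n}(x,\cdot)$ with $\rho=2/n$ and $\eta=n^{-K}/6$. This gives the lower bound $e^{-CK\kappa n}$ outside exceptional discs.

Over all the intervals, these discs have total diameter at most $n^{-K}$. Choose a purely imaginary $z\in\mathbb D_{n^{-K}}$ whose horizontal line misses them. For $x'$ in the interval starting at $x$, (4) gives $A_{2n}(x',z)=A_{2n}(x,z+x'-x)$, and the bound applies. ∎

Let $C_1=C(1+\gamma+\log B)/R$, with $C$ sufficiently large.

**Lemma 5 (Regular Shifts).** *Let $n$ be large.*

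*(i) If $z$ is $(n,\kappa)$-regular and $\kappa\le\gamma/5$, then $\|A_N(x,z)\|\ge e^{-3\kappa N}$ for all $x$ and all $N\ge n$.*

*(ii) If $z,z'\in\mathbb D_\rho$ are $(n,\gamma/5)$-regular and $\rho\le R/8$, then*
$$
|L(z)-L(z')|\le\frac2n+C_1\sum_I\min\{|I|,\sqrt\rho\},
$$
*where the sum is over the $2n$-cells in $[0,1)$.*

*Proof.* The first step is the avalanche principle [14], proved here in a form that allows singular complex matrices.

Put $g_i=A_n(x+(i-1)n\alpha,z)$ and $\hat g_i=g_i/\|g_i\|$. Regularity and (6) give $\|g_i\|\ge e^{-\kappa n}/B$. By singular value decomposition, $\hat g_i=u_iv_i^*+E_i$ for unit vectors $u_i,v_i$, with
$$
\|E_i\|\le\chi:=B^3e^{-(\gamma-2\kappa)n}.
$$
Also $\|\hat g_{i+1}\hat g_i\|\ge2\vartheta$, where $\vartheta=B^{-2}e^{-\kappa n}/2$. The ratio $\chi/\vartheta^2\le4B^7e^{-\gamma n/5}$ is small. Hence $\phi_i=v_{i+1}^*u_i$ satisfies $|\phi_i|=\|\hat g_{i+1}\hat g_i\|+O(\chi)\ge\vartheta$.

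Let $X_0=I$, $X_k=\hat g_k\cdots\hat g_1$ and $y_k=v_k^*X_{k-1}$. Then $X_k=u_ky_k+E_kX_{k-1}$. If $\|X_{k-1}\|\le2\|y_k\|/\vartheta$, as is true for $k=1$, then
$$
\|X_k\|=\|y_k\|\big(1+O(\chi/\vartheta)\big),\qquad\|y_{k+1}\|=|\phi_k|\,\|y_k\|\big(1+O(\chi/\vartheta^2)\big).
$$
These estimates reproduce the hypothesis at $k+1$. Multiplying them gives, for $k\ge2$,
$$
\Big|\log\|A_{kn}(x,z)\|-\sum_{i=1}^{k-1}\log\|g_{i+1}g_i\|+\sum_{i=2}^{k-1}\log\|g_i\|\Big|\le k. \tag{8}
$$

For (i), take $k=\lfloor N/n\rfloor+1\le2N/n$. By (6) and (8),
$$
\log\|A_N(x,z)\|\ge-k(\kappa n+\log B+1)-\log B\ge-3\kappa N .
$$

For (ii), integrate (8) and let $k\to\infty$. This gives $|L-2L_{2n}+L_n|\le1/n$ at both $z$ and $z'$. For $N\in\{n,2n\}$, the values of $N^{-1}\log\|A_N(x,\cdot)\|$ at these points lie in $[-\gamma,\log B]$. A cell $I$ therefore contributes at most $(\gamma+\log B)|I|$ to $|L_N(z)-L_N(z')|$.

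Alternatively, cut $I$ into at most $9/R$ pieces of length at most $R/8$. By (4) and Proposition 2, its contribution is at most $C(\gamma+\log B)\sqrt\rho/R$. Taking the smaller bound on each cell proves the claim. ∎

These lemmas suffice when each denominator is at most a fixed power of the preceding one. The next lemma handles arbitrary gaps. In a long gap, the schedule repeats a pattern of $q$ steps while the phase drifts slowly. The pattern changes at a *slip*, where a tick of one clock overtakes a tick of the other. It must be shown that a slip cannot cancel the accumulated growth.

From now on, $K=2d+16$.

**Lemma 6 (Phase Slip).** *Let $q<q'$ be consecutive denominators, with $q$ large and $q'>q^4$. Put $\rho=q^{-K}$ and $m=\lfloor q'/q\rfloor$. Suppose some $z_1\in\mathbb D_\rho$ satisfies $\|A_N(x,z_1)\|\ge e^{-\kappa N}$ for all $x$ and all $N\ge m$. Then $m$ is $200\kappa$-good.*

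*Proof.* If $\rho\le1/m$, the point $z_1$ proves the claim. So assume $\rho m>1$. Put $\beta=q\alpha-p$, $r=d^2$ and $W=\lceil\rho/|\beta|\rceil$. By (2), for large $q$,
$$
r+1\le q\le W\le4\rho qm,\qquad 2Wq\le m,\qquad W|\beta|\le2\rho,\qquad|\beta|\le\frac1{qm}. \tag{9}
$$
For each $x$ and $N\ge m$, Proposition 1 with $\eta=1/4$ gives
$$
\|A_N(x,t)\|\ge e^{-2\kappa N} \tag{10}
$$
for all $t\in[-\rho,\rho]$ outside a set of measure at most $\rho/4$. Now fix $x$.

*Step 1: Segments far from a slip.* Suppose the points $x+k\alpha$, $-2m\le k\le4m$, avoid $[0,|\beta|)+\mathbb Z$. Then those with $-m\le k\le3m$ are at distance greater than $\rho$ from $\mathbb Z$. Otherwise, adding $lq$ to $k$ for some $|l|\le W$ would give a point of the avoided set.

Choose $t$ satisfying (10) for $A_{4m}(x-m\alpha,\cdot)$. Write $t=j\beta+\zeta$ with $j\in\mathbb Z$, $|j\beta|\le\rho$ and $|\zeta|<|\beta|$. By (4) and periodicity,
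$$
A_{4m}(x-m\alpha,t)=A_{4m}(x-(m-jq)\alpha,\zeta).
$$
Since $|jq|\le m$, this product has $A_{2m}(x,\zeta)$ as a factor. By (7), $\|A_{2m}(x,\zeta)\|\ge B^{-2}e^{-8\kappa m}$, which suffices.

*Step 2: Reduction to a standard slip.* Otherwise, $x+k\alpha\equiv y\in[0,|\beta|)$ modulo one for some $-2m\le k\le4m$. By (2), $\lfloor y+l\alpha\rfloor=\lfloor l\alpha\rfloor$ for $|l|<q'$. Thus $A_{2m}(x,\zeta-y)=A_{2m}(-k\alpha,\zeta)$ for all $\zeta$.

Let $a=\lceil5m/q\rceil$ and $N=2aq\in[10m,11m]$. Define
$$
f_j(t)=A_N\big(-(a+j)\beta,\ t+j\beta\big),\qquad|j|\le2W.
$$
This product runs along the phases $l\alpha$ with $-(a+j)q\le l<(a-j)q$. That range includes $-4m\le l<4m$, so $A_{2m}(x,t+j\beta-y)$ is a factor of $f_j(t)$. By (7) and (9), it is enough to find $t$ and $j$ with
$$
|t+j\beta|\le r|\beta|,\qquad\|f_j(t)\|\ge e^{-15\kappa N}. \tag{11}
$$

*Step 3: A scalar difference equation.* For $|l|\le a+2W$, one has $|l\beta|\le7/q^2<1/(2q)$. Applying (2) to the preceding pair of convergents gives $\lfloor l\beta+k\alpha\rfloor=\lfloor k\alpha\rfloor$ for $0<k<q$. At $k=0$ and $k=q$, the floors are $\lfloor l\beta\rfloor$ and $p+\lfloor(l+1)\beta\rfloor$.

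Within this range, the points $l\beta$ with $l\ge1$ therefore share a $q$-cell, as do those with $l\le-2$. By (4), there are entire matrix functions $P_\pm$ such that
$$
A_q(l\beta,z)=P_+(z+l\beta)\quad(l\ge1),\qquad A_q(l\beta,z)=P_-(z+l\beta)\quad(l\le-2).
$$
With $Q(z)=A_{2q}(-\beta,z)$, it follows that
$$
\begin{aligned}
f_j(t)={}&P_+(t+(a-1)\beta)\cdots P_+(t+(j+1)\beta)\\
&\times Q(t+j\beta)\,P_-(t+(j-2)\beta)\cdots P_-(t-a\beta).
\end{aligned}
$$
Changing $j$ thus moves the slip and leaves the distant factors unchanged. For $0\le i\le r$, set
$$
\Gamma_i(z)=P_+(z+r\beta)\cdots P_+(z+(i+1)\beta)\,Q(z+i\beta)\,P_-(z+(i-2)\beta)\cdots P_-(z-\beta),
$$
with $r-i$ factors $P_+$ and $i$ factors $P_-$. Then $f_{j+i}(t)=U_j(t)\Gamma_i(t+j\beta)V_j(t)$, where $U_j$ and $V_j$ do not depend on $i$.

The $r+1$ matrices $\Gamma_i$ have only $r$ entries each. Regard them as the columns of one array, and apply Cramer's rule to a largest minor that is not identically zero. This gives $\sum_ic_i\Gamma_i\equiv0$, with the scalar functions $c_i$ not all identically zero. Each $c_i$ is zero or a signed minor, the empty minor being $1$. Therefore
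$$
\sum_{i=0}^rc_i(t+j\beta)f_{j+i}(t)=0\qquad(-2W\le j\le2W-r). \tag{12}
$$

The complexity of these coefficients is bounded in terms of $q$, independently of $q'$. Each $c_i$ is a polynomial of degree at most $D=2r(r+2)q$ in the entries of $e^{\pm Mz}$. These entries are combinations of $2d$ exponentials, with polynomial coefficients of degree below $d$. Lemma 1 applies with $\nu\le(dD+1)(D+1)^{2d}$ and $\Omega=D\mu$. For large $q$, it gives
$$
\max_{\mathbb D_{17}}|c_i|\le e^Hb_i,\qquad\text{where } b_i=\max_{\mathbb D_1}|c_i|\text{ and }H=q^{2d+2}. \tag{13}
$$

*Step 4: Inverting the difference equation.* Let $s_0=3\kappa N/W$. By (9), $s_0\ge7\kappa q^{K-1}$.

Choose $s\in[s_0,2s_0]$ so that the finite numbers among $\log b_i+si$ differ pairwise by at least $s_0/(r+1)^2$. This is possible because each of at most $r(r+1)/2$ pairs excludes an interval of length at most $2s_0/(r+1)^2$.

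Let $i_*$ index the largest of these numbers, and put $\tilde c_i=e^{s(i-i_*)}c_i/b_{i_*}$. On $\mathbb D_{17}$,
$$
|\tilde c_{i_*}|\le e^H,\qquad|\tilde c_i|\le e^{H-s_0/(r+1)^2}\quad(i\ne i_*). \tag{14}
$$
The matrices $G_j=e^{-sj}f_j(t)$ satisfy (12) with $\tilde c_i$ in place of $c_i$. Define the scalar band matrix
$$
Z(t)_{j,j'}=\tilde c_{j'-j+i_*}\big(t+(j-i_*)\beta\big),\qquad|j|,|j'|\le W,
$$
where $\tilde c_i=0$ for $i\notin\{0,\dots,r\}$.

Apply Proposition 1 to $\tilde c_{i_*}$, with radii $1$ and $16$ and $\eta=1/4$. It provides a purely imaginary $t_0\in\mathbb D_{1/2}$ such that $|\tilde c_{i_*}|\ge e^{-CH}$ on $t_0+[-\frac12,\frac12]$. This bounds the diagonal of $Z(t_0)$ from below. Since $s_0/H\ge7\kappa q^{13}$, (14) makes each off-diagonal row sum less than half that bound. Gershgorin's theorem gives $|\det Z(t_0)|\ge e^{-CHW}$.

On $\mathbb D_{16}$, one has $\|Z(t)\|\le(r+1)e^H$. Proposition 1, now applied to $\det Z$ with $\eta=\rho/4$, yields
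$$
|\det Z(t)|\ge e^{-CHW\log(8/\rho)}
$$
for $t\in[-1,1]$ outside a set of measure at most $\rho/4$. For these $t$, the inequality $\|Z^{-1}\|\le\|Z\|^{2W}/|\det Z|$ gives the following bound in the maximum row-sum norm:
$$
(r+1)e^H\|Z(t)^{-1}\|_\infty\le e^{CHW\log(8/\rho)}\le e^{\kappa N/2}. \tag{15}
$$
The last step uses $HW\le4q^{-13}m$.

*Step 5: Moving the slip.* Choose $t$ between $0$ and $\rho\operatorname{sign}\beta$ such that (15) holds and $\|f_0(t)\|\ge e^{-2\kappa N}$. By (10), the excluded values have total measure at most $\rho/2$, so such a $t$ exists.

Put $j_0=-\lfloor t/\beta\rfloor\in[-W,0]$. Let $\bar G_j=G_j$ for $j_0\le j\le W$, and $\bar G_j=0$ for $-W\le j<j_0$.

Each component of $Z(t)\bar G$ is the part of one difference equation whose indices lie in $[j_0,W]$. If there are no such indices, it vanishes. Otherwise it equals minus the omitted terms, whose indices lie in
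$$
\mathcal E=[j_0-r,\ j_0-1]\cup[W+1,\ W+r].
$$
Since $\bar G_0=f_0(t)$, inequalities (14) and (15) imply
$$
e^{-2\kappa N}\le e^{\kappa N/2}\max_{j\in\mathcal E}e^{-sj}\|f_j(t)\|.
$$

For $j\in[W+1,W+r]$, (6) gives $e^{-sj}\|f_j(t)\|\le Be^{-3\kappa N}$, which is too small. The maximum is therefore attained at some $j\in[j_0-r,j_0-1]$. For this index, $|t+j\beta|\le r|\beta|$ and $s|j|\le4s_0W=12\kappa N$. This proves (11). ∎

Call $z$ *$q$-admissible* if $|z|\le q^{-4}$ and
$$
\|A_N(x,z)\|\ge e^{-\gamma N/10}\quad\text{for all }x\text{ and all }N\ge\lfloor q/3\rfloor .
$$
Let $\delta=\gamma/(C_*K)$, where $C_*$ is a sufficiently large absolute constant.

**Lemma 7 (Next Denominator).** *Let $q<q'$ be consecutive denominators, with $q$ large. If $z$ is $q$-admissible and $L(z)\ge-\delta$, then there is a $q'$-admissible $z'$ with $L(z')\ge L(z)-CC_1/q$.*

*Proof.* Finitely many quantities of the form $CK\delta$ occur below, with $C$ independent of $C_*$. Choose $C_*$ so that all are at most $\gamma/30$.

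Since $L_{3q}(z)\ge L(z)\ge-\delta$, some $x_0$ satisfies $\|A_{3q}(x_0,z)\|\ge e^{-3\delta q}$. Put $n=\lfloor q/3\rfloor$. Apply Lemma 3, then Lemma 4 with exponent $2K$, and then Lemma 5(i). This gives $z_1$ with $|z_1|\le q^{-K}$ and
$$
\|A_N(x,z_1)\|\ge e^{-CK\delta N}\qquad(x\in\mathbb R,\ N\ge n). \tag{16}
$$
Both $z$ and $z_1$ are $(n,\gamma/5)$-regular, and there are $2n+1\le q$ cells. Lemma 5(ii) with $\rho=q^{-4}$ gives $|L(z)-L(z_1)|\le CC_1/q$. If $(q')^4\le q^K$, take $z'=z_1$.

Otherwise $q'>q^{K/4}\ge q^4$. By (16) and Lemma 6, the scale $m=\lfloor q'/q\rfloor$ is $CK\delta$-good. Lemma 4 with exponent $8$ gives an $(m,CK\delta)$-regular point $z'$ with
$$
|z'|\le m^{-8}\le(q')^{-4}<q^{-K}.
$$
By Lemma 5(i), it is $q'$-admissible.

It remains to compare $z_1$ and $z'$, which are both $(m,\gamma/5)$-regular. For $0\le k\le2m-q$, the points $-k\alpha$ and $-(k+q)\alpha$ are adjacent cell endpoints modulo one, by (2). Thus all but $q$ of the $2m$-cells have length $|\beta|$. Lemma 5(ii) gives
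$$
|L(z_1)-L(z')|\le\frac2m+C_1\big(2m|\beta|+q^{1-K/2}\big)\le\frac{CC_1}q.\qquad∎
$$

**Proposition 3 (Finite Certificate).** *There are an absolute constant $C_0$, and a constant $c_d>0$ depending only on $d$, with the following property. Suppose $\alpha$ is irrational, $\|M\|\le\mu$, (6) holds, and $0<\kappa\le c_d\gamma$. There is a computable threshold $q_0=q_0(d,\mu,B,R,\gamma,\kappa)$ such that, if*
$$
\|A_{3q}(x_0,0)\|\ge e^{-3\kappa q} \tag{17}
$$
*for one phase $x_0$ and one denominator $q\ge q_0$, then $L(0)\ge-C_0\kappa$.*

*Proof.* Apply Lemma 3, Lemma 4 with exponent $8$, and Lemma 5(i). For small $c_d$, they give a $q$-admissible $z$ with $L(z)\ge-(C_0-1)\kappa$, where $C_0$ is absolute. Take $c_d$ to be a small enough absolute multiple of $1/K$ that also $C_0\kappa\le\delta$.

Now apply Lemma 7 at successive denominators. The losses sum to at most $CC_1/q$, which is below $\kappa$ for large $q$. The hypothesis $L\ge-\delta$ is therefore preserved at every step. This produces points $z_k\to0$ with $L(z_k)\ge-C_0\kappa$. Upper semicontinuity gives $L(0)\ge-C_0\kappa$.

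Every largeness requirement above is an elementary comparison of powers, logarithms and exponentials. Its coefficients are explicit in the listed parameters and finitely many absolute constants. Hence $q_0$ can be computed from those parameters. ∎

### B. Continuity and computability

**Theorem 1 (Exactness of Lifting).** *Let $\Sigma$ be a two-clock system with $h_1/h_2$ irrational, and let $\Sigma_j\to\Sigma$ be any sequence of two-clock systems of the same dimension.*

*(i) $\lambda(\Sigma_j)\to\lambda(\Sigma)$ in $[-\infty,\infty)$.*

*(ii) If the $\Sigma_j$ are multirate, then $\lambda(\Sigma_j,\theta)\to\lambda(\Sigma)$ in probability when the relative phase is uniformly distributed over a clock period.*

*(iii) $\Sigma$ is stable if and only if every multirate system in some neighbourhood of $\Sigma$ is stable.*

*Proof.* Write $L^{(k)}$ for the value of $L(0)$ associated with $\wedge^kA$. If $L^{(1)}=-\infty$, then (i) and (ii) follow from Lemma 2.

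Otherwise, let $k\le d$ be the largest index with $L^{(k)}=kL^{(1)}$. By (1), the exponent of $\wedge^2(\wedge^kA)$ satisfies
$$
L^{(k-1)}+L^{(k+1)}<2L^{(k)}-\gamma
$$
for some $\gamma>0$. Let $\hat d=\binom dk$ and $0<\kappa\le c_{\hat d}\gamma$. Choose $a\in(L^{(k)},L^{(k)}+\kappa)$, and put
$$
\hat A=e^{-a}\wedge^kA .
$$
The exponent of $\hat A$ lies in $(-\kappa,0)$, and that of $\wedge^2\hat A$ is below $-\gamma$. By Lemma 2, $\hat A$ satisfies (6) throughout a neighbourhood of $\Sigma$, with common values of $B$, $R$ and $\mu$.

Fix a denominator $q\ge q_0$ of $\alpha$. Since the exponent of $\hat A$ exceeds $-\kappa$, inequality (17) holds strictly for $\hat A$ at some interior point of a $3q$-cell. It continues to hold in a smaller open neighbourhood of $\Sigma$. That neighbourhood can be chosen so that $q$ is a denominator of every irrational ratio in it. For each system $\tilde\Sigma$ in it with irrational ratio, (1) and Proposition 3 give
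$$
kL^{(1)}(\tilde\Sigma)\ge L^{(k)}(\tilde\Sigma)\ge a-C_0\kappa\ge kL^{(1)}(\Sigma)-C_0\kappa. \tag{18}
$$
Irrational ratios are dense and $L^{(1)}$ is upper semicontinuous. The resulting lower bound on $L^{(1)}(\tilde\Sigma)$ therefore also holds for the multirate systems in the neighbourhood.

Since $\kappa$ can be arbitrarily small, (5), (18) and Lemma 2 give
$$
\alpha\lambda(\Sigma)\le\liminf_jL^{(1)}(\Sigma_j)\le\limsup_j\alpha_j\lambda(\Sigma_j)\le\alpha\lambda(\Sigma).
$$
Together with $L^{(1)}(\Sigma_j)\le\alpha_j\lambda(\Sigma_j)$, this proves (i).

For multirate $\Sigma_j$, both the supremum and the mean of $\lambda(\Sigma_j,\cdot)$ thus converge to $\lambda(\Sigma)$. Markov's inequality gives (ii).

Necessity in (iii) follows from (i). For sufficiency, suppose $\lambda(\Sigma)\ge0$. Replacing $M$ by $M+\varepsilon I$ makes the growth rate positive for every $\varepsilon>0$. By (i), all sufficiently close multirate approximations of that system have positive growth rate. Every neighbourhood of $\Sigma$ contains one. ∎

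**Theorem 2 (Computability).** *There is an algorithm that, given arbitrarily accurate rational approximations of a two-clock system $\Sigma$ with irrational ratio, computes the growth factor $e^{\lambda(\Sigma)}$ to any requested accuracy. In particular, it decides stability whenever $\lambda(\Sigma)\ne0$.*

*Proof.* Since $\alpha$ is irrational, its denominators and the ordering of the cell endpoints are computable. The supremum of the norm of any finite product, over $x$ and over a disc of shifts, is then a maximum of computable functions on finitely many compact sets. Thus (5) provides upper bounds converging to $\alpha\lambda(\Sigma)$.

For lower bounds, enumerate integers $k,n_0$, denominators $q$, and rational $a,\gamma,\kappa,R$ in the ranges required by Proposition 3. With $\hat A=e^{-a}\wedge^kA$, test the strict inequalities
$$
\sup_{x,\,z\in\mathbb D_R}\|\hat A_{n_0}\|<1,\qquad
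\sup_{x,\,z\in\mathbb D_R}\|\wedge^2\hat A_{n_0}\|<e^{-\gamma n_0},\qquad
\sup_x\|\hat A_{3q}(x,0)\|>e^{-3\kappa q}.
$$
Each can be confirmed in finite time when true, and the tests are interleaved. The first two yield a computable $B$ in (6), and hence $q_0$. If also $q\ge q_0$, Proposition 3 certifies that
$$
\alpha\lambda(\Sigma)\ge(a-C_0\kappa)/k .
$$

When $\lambda(\Sigma)$ is finite, the proof of Theorem 1 shows that these lower bounds approach $\alpha\lambda(\Sigma)$. When $\lambda(\Sigma)=-\infty$, the bound $e^{\lambda(\Sigma)}\ge0$ is already exact. Stop when the upper and lower bounds on $e^{\lambda(\Sigma)}$ are close enough. ∎

**Remark 2.** No efficiency is claimed. The threshold $q_0$ is very large, and the case $\lambda(\Sigma)=0$ is not decided.

**Remark 3.** A positive growth rate is not an artefact of the supremum over phases. By Lemma 2 and the subadditive ergodic theorem, a system with irrational ratio grows at rate $\lambda(\Sigma)$ for almost every phase.

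## V. Two Example Systems

### A. An integrator with nearly equal rates

Consider the link of [1] around $\dot y=-\frac32y^\star$, where $y^\star$ is the held output. First let both periods equal one, with each update following a sample by $\tau\in[0,1)$. With $v=3\tau/2$, the samples obey
$$
y_{k+1}=(v-\tfrac12)y_k-v\,y_{k-1}.
$$
The characteristic roots are either complex with modulus $\sqrt v$, or real and non-positive with sum at least $-\frac12$. Hence $\lambda=\frac12\log\frac32>0$. The mean growth rate over $\tau$, however, is at most
$$
\frac23\int_0^{3/2}\log\max\{\sqrt v,\tfrac12\}\,dv=\frac12\log\frac32-\frac5{12}<-0.21 .
$$
By upper semicontinuity of $L$ and Lemma 2, $\lambda<-0.2$ whenever the periods $h'$ and $h^\star$ are close enough to one and have irrational ratio. So irrationality cannot be dropped from Theorem 1(i).

For these stable loops, equidistribution forces the bounds $(\tau',\tau^\star,\tau^\circ,\tau^\natural)$ of [1] to be at least $(h',h^\star,h^\star,\min\{h',h^\star\})$. Such bounds also admit the schedule with common period $\min\{h',h^\star\}$ and update offset $0.9$. Its characteristic roots have product $1.35$, so it is unstable. No test that uses only the four bounds can therefore certify these loops.

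### B. A third event sequence

Let $\xi=(\xi_0,\xi_1)\in\mathbb R^2\times\mathbb R^2$, with $\dot\xi=-\xi/4$ between events. Let $D=\operatorname{diag}(2,\frac12)$, and let $S$ exchange the two coordinates of $\mathbb R^2$. For $\alpha,b\in(0,1)$, the jumps are
$$
\xi^+=\begin{cases}(0,\xi_0)&\text{at times in }\mathbb Z,\\ (\xi_1,0)&\text{at times in }b+\mathbb Z,\\ (D\xi_0,S\xi_1)&\text{at times in }\theta+\alpha\mathbb Z.\end{cases} \tag{19}
$$
At a coincidence, the third jump is executed last. There are still only two rates, but one clock now triggers two events separated by a fixed offset. The argument below adapts the construction of Veech [19]; see also Walters [20].

**Theorem 3 (Failure of Rounding).** *There are $\alpha,b\in(0,1)$, with $1,\alpha,b$ rationally independent, such that (19) has a solution with growth rate at least $1/4$ for almost every $\theta$. In contrast, if $\alpha=p/q$ is in lowest terms and $b=l/q$ with $l$ odd, then the growth rate is $-1/4$ for every $\theta$. Pairs of the second kind are dense in $(0,1)^2$.*

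*Proof.* After one unit of time, only one half of the state can be non-zero. A tick of the $\alpha$-clock multiplies that half by $S$ if its time lies in $[0,b)$ modulo one, and by $D$ otherwise.

In the rational case, exactly $l$ of the $q$ ticks in a common period apply $S$. Since $l$ is odd, the product over a period is antidiagonal with determinant $-1$. Its square is the identity, so the growth rate is $-1/4$. Density follows by taking $q$ to be a large prime.

For the irrational case, choose $\alpha$ with partial quotients tending to infinity. Select convergents $p_k/q_k$ for which $\beta_k=q_k\alpha-p_k$ satisfies
$$
\beta_k>0,\qquad\beta_{k+1}\le\beta_k/3,\qquad\sum_kq_k\beta_k\le\frac1{16}.
$$
Put $b=2\sum_k\beta_k\le1/8$. Different subsequences give different sums, and there are uncountably many. After passing to one, $b\notin\mathbb Q+\mathbb Q\alpha$.

Partition $[0,b)$ into consecutive pairs of intervals $I_k$ and $I_k+\beta_k$, each of length $\beta_k$. On $\mathbb R/\mathbb Z$, define
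$$
\psi(x)=\sum_k\sum_{j=1}^{q_k}\mathbf 1_{I_k}(x-j\alpha).
$$
Then $\int\psi\le1/16$, and almost everywhere
$$
\psi(x+\alpha)-\psi(x)=\sum_k\big(\mathbf 1_{I_k}(x)-\mathbf 1_{I_k+\beta_k}(x)\big)\equiv\mathbf 1_{[0,b)}(x)\pmod2 .
$$

Assign to $x$ the first coordinate axis when $\psi(x)$ is even, and the second when it is odd. The congruence shows that the ticks preserve this assignment. Along it, the gain is $1$ on $[0,b)$. Elsewhere it is $2$ for even $\psi$ and $\frac12$ for odd $\psi$.

Since $\psi$ is odd on a set of measure at most $1/16$, the mean logarithmic gain per tick is at least $(1-b-\frac18)\log2>\frac12$. By the ergodic theorem, for almost every $\theta$ some solution grows at rate at least $1/(2\alpha)-1/4>1/4$. ∎

## VI. Conclusion

For finite-dimensional linear systems with two periodic event sequences of irrational ratio, multirate approximations recover the growth rate in the limit. Stability is equivalent to that of all nearby multirate systems, and every positive growth rate has a finite certificate. This complements the bound-based analysis in [1], which covers general aperiodic timing but gives only sufficient conditions.

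Two questions remain open here. One is a practical bound on how finely the ratio must be rounded. The other concerns three or more clocks with rationally independent rates. Theorem 3 does not settle that case, and the proof of Lemma 3 does not extend to it.

## References

[1] M. Cantoni, C.-Y. Kao, and M. A. Fabbro, "Integral quadratic constraints for asynchronous sample-and-hold links," arXiv:1912.10323, 2019.

[2] E. Fridman, A. Seuret, and J.-P. Richard, "Robust sampled-data stabilization of linear systems: an input delay approach," *Automatica*, vol. 40, 2004.

[3] L. Mirkin, "Some remarks on the use of time-varying delay to model sample-and-hold circuits," *IEEE Trans. Automat. Control*, vol. 52, 2007.

[4] T. Chen and B. Francis, *Optimal Sampled-Data Control Systems*. Springer, 1995.

[5] V. S. Ritchey and G. F. Franklin, "A stability criterion for asynchronous multirate linear systems," *IEEE Trans. Automat. Control*, vol. 34, 1989.

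[6] Y. Fang and X. Chu, "Stability analysis of multirate sampled-data systems," in *Proc. American Control Conf.*, 1994, pp. 3241–3242.

[7] P. Voulgaris, "Control of asynchronous sampled data systems," *IEEE Trans. Automat. Control*, vol. 39, 1994.

[8] M. F. Sågfors and H. T. Toivonen, "$H_\infty$ and LQG control of asynchronous sampled-data systems," *Automatica*, vol. 33, 1997.

[9] J. Bourgain and S. Jitomirskaya, "Continuity of the Lyapunov exponent for quasiperiodic operators with analytic potential," *J. Stat. Phys.*, vol. 108, 2002.

[10] A. Avila, S. Jitomirskaya, and C. Sadel, "Complex one-frequency cocycles," *J. Eur. Math. Soc.*, vol. 16, 2014.

[11] Y. Wang and J. You, "Examples of discontinuity of Lyapunov exponent in smooth quasiperiodic cocycles," *Duke Math. J.*, vol. 162, 2013.

[12] D. Damanik and D. Lenz, "A condition of Boshernitzan and uniform convergence in the multiplicative ergodic theorem," *Duke Math. J.*, vol. 133, 2006.

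[13] S. Jitomirskaya and I. Kachkovskiy, "All couplings localization for quasiperiodic operators with monotone potentials," *J. Eur. Math. Soc.*, vol. 21, 2019.

[14] M. Goldstein and W. Schlag, "Hölder continuity of the integrated density of states for quasi-periodic Schrödinger equations and averages of shifts of subharmonic functions," *Ann. of Math.*, vol. 154, 2001.

[15] A. Ya. Khinchin, *Continued Fractions*. Univ. of Chicago Press, 1964.

[16] B. Ya. Levin, *Distribution of Zeros of Entire Functions*. Amer. Math. Soc., 1964.

[17] R. Tijdeman, "On the number of zeros of general exponential polynomials," *Indag. Math.*, vol. 33, 1971.

[18] A. Furman, "On the multiplicative ergodic theorem for uniquely ergodic systems," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 33, 1997.

[19] W. A. Veech, "Strict ergodicity in zero dimensional dynamical systems and the Kronecker–Weyl theorem mod 2," *Trans. Amer. Math. Soc.*, vol. 140, 1969.

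[20] P. Walters, "Unique ergodicity and random matrix products," in *Lyapunov Exponents*, Lecture Notes in Math., vol. 1186. Springer, 1986.
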